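\documentclass{article}

\usepackage[numbers,compress,square]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Open Question}

\DeclareMathOperator{\ltt}{LTToep}
\def\mcount{M_{\textit{count}}}

\title{Private Counting of Unbounded Streams with a Dyadic Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit differentially private continual counting when the length of the stream is unknown. Jacobsen and Fawaz proved that, for every $\alpha>0$, the infinite counting matrix has a lower-triangular Toeplitz factorization with finite sensitivity, variance $O(\log^2(t)(\log\log t)^{1+2\alpha})$ at time $t$, and a streaming implementation in $O(t)$ space and amortized $O(\log t)$ time per round. Their proof relies on singularity analysis and on fast algorithms for power series. We give a one-page proof that uses neither. We take the first column of the right factor to be constant between consecutive powers of two. The sensitivity is then a telescoping sum, the error bound is one application of Parseval's identity, and the algorithm is a recurrence with $O(\log t)$ terms.
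\end{abstract}

\section{Introduction}

In \textit{private continual counting}~\citep{chan,dwork}, a curator publishes a running total after each item of a sensitive stream. The matrix mechanism~\citep{li} does this by factoring the lower-triangular all-ones matrix as $\mcount=LR$. The columns of $R$ determine how much noise privacy requires, and the rows of $L$ determine how much of it reaches each output. The standard choice $L=R=\mcount^{1/2}$~\citep{fichtenberger,henzinger} needs a bound on the length of the stream, because its infinite columns have infinite norm.

Jacobsen and Fawaz~\citep{jf} removed this need, at a small cost in variance, while keeping both factors Toeplitz. They multiply the generating function of $\mcount^{1/2}$ by fractional powers of a logarithm and of an iterated logarithm. To control the resulting coefficients they invoke a theorem of Flajolet and Odlyzko~\citep[Theorem 3B]{flajolet}, which is proved by contour integration around the singularity. They evaluate the sensitivity as a singular integral, and they generate the noise by series logarithms, series exponentials and FFTs on batches of doubling size.

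Our contribution is a simpler proof of their main theorem. The theorem asserts that a suitable factorization exists, so we are free to choose another one. We make the first column of $R$ a staircase that steps down only at powers of two. Then $L^{-1}$ has only $O(\log n)$ nonzero diagonals among its first $n$, and this one fact gives both the error bound and the algorithm. Beyond elementary calculus, the proof uses only Parseval's identity for a rational function with no poles in the closed unit disc.

\section{Background and Related Work}

\subsection{Background}

\paragraph{Continual Counting.} Bits $x_1,x_2,\ldots$ arrive one at a time, and after each $x_t$ the algorithm must estimate $S_t=x_1+\cdots+x_t$. It knows only an upper bound $N\le+\infty$ on the length of the stream.

\paragraph{Differential Privacy under Continual Observation.} Let $\mathcal M_t(x)$ be the list of the first $t$ outputs of a mechanism on the stream $x$. The mechanism is $(\varepsilon,\delta)$-differentially private (DP) if
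\[
\mathbb P(\mathcal M_t(x)\in E)\le e^{\varepsilon}\,\mathbb P(\mathcal M_t(x')\in E)+\delta
\]
for every finite $t\le N$, every measurable $E$, and all streams $x,x'$ that differ in one position.

We use the Gaussian mechanism in the following form. For $\varepsilon,\delta>0$ there is a constant $C_{\varepsilon,\delta}$ such that adding independent $\mathcal N(0,C_{\varepsilon,\delta}^2\Delta^2)$ noise to each coordinate of a function with $\ell_2$-sensitivity at most $\Delta$ is $(\varepsilon,\delta)$-DP. For $\varepsilon,\delta\in(0,1)$, any $C_{\varepsilon,\delta}>\varepsilon^{-1}\sqrt{2\log(1.25/\delta)}$ suffices~\citep[Theorem A.1]{dworkroth}. This is needed only for Corollary~\ref{cor:private}.

\subsection{Related Works}

The first private counters with polylogarithmic error were the tree mechanisms of Dwork et al.~\citep{dwork} and Chan et al.~\citep{chan}. The latter paper also handles unbounded streams, by restarting a bounded counter at powers of two. The square-root factorization was analyzed by Fichtenberger et al.~\citep{fichtenberger} and Henzinger et al.~\citep{henzinger}. Dvijotham et al.~\citep{dvijotham} developed the use of generating functions to design Toeplitz factorizations, and we follow them in this.

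The closest work is that of Jacobsen and Fawaz~\citep{jf}. Theorem~\ref{thm:matrix} is theirs, as is the idea of damping the square-root coefficients just enough to make them square-summable. Table~\ref{tab:comparison} compares the two proofs.

Andersson et al.~\citep{userlevel} recently extended the analysis of the factorizations of~\citep{jf} to user-level privacy, again using the Flajolet--Odlyzko asymptotics. They also proved that no infinite lower-triangular Toeplitz factorization achieves variance $O(\log^2 t)$, which answers the open question of~\citep{jf}. They report that Park independently obtained this impossibility result and characterized the rates that Toeplitz factorizations can achieve. We know Park's work only through that description~\citep[Section 2]{userlevel}, and so have not been able to compare proofs with it. We claim no new error rates.

Several ingredients of our construction have precedents. Andersson and Pagh~\citep{binning} make the rows of $L$ piecewise constant to save space on bounded streams, and analyze the result as a small perturbation of a known factorization. We bin the diagonals of $R$, much more coarsely, and analyze the result directly. Generating noise by a short recurrence is central to~\citep{dvijotham} and to the banded inverse factorization of Kalinin et al.~\citep{bisr}. Finally, the coefficients of our $L$ are, up to scaling, the visiting probabilities of a random walk whose steps are powers of two. This is a one-sided relative of the Weierstrass walk of Hughes et al.~\citep{hughes}. Our error bound uses a standard device from the study of random walks, which is to bound $|1-\varphi|$ from below by $\operatorname{Re}(1-\varphi)$ for a characteristic function $\varphi$.

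\begin{table}[t]
\caption{Ingredients of the Two Proofs of Theorem~\ref{thm:matrix}}
\label{tab:comparison}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Step & Jacobsen and Fawaz~\citep{jf} & This paper\\
\midrule
Finite sensitivity & Flajolet--Odlyzko asymptotics & Telescoping sum\\
Value of the sensitivity & Parseval and a singular integral & The same sum\\
Error bound & Flajolet--Odlyzko asymptotics & Parseval\\
Coefficients of $L$ & Fast series division, $\log$ and $\exp$ & Not needed\\
Computing $Lz$ & FFTs on batches of doubling size & One recurrence\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Results}

\subsection{Preliminaries and Notation}

For a formal power series $f(w)=\sum_{k\ge0}f_kw^k$, let $\ltt(f)$ be the infinite matrix with $(i,j)$ entry $f_{i-j}$ for $i\ge j$ and zeros above the diagonal. Thus $\mcount=\ltt(1/(1-w))$, and the Cauchy product gives $\ltt(f)\ltt(g)=\ltt(fg)$. We write $[A]_n$ for the top-left $n\times n$ block of $A$. Lower-triangular matrices satisfy $[AB]_n=[A]_n[B]_n$.

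The norms $\lVert A\rVert_{1\to2}$ and $\lVert A\rVert_{2\to\infty}$ are the largest Euclidean norms of a column and of a row of $A$, respectively. In $[\ltt(f)]_n$ they are attained by the first column and the last row, so both equal $(\sum_{k<n}f_k^2)^{1/2}$.

If $f$ has real coefficients and radius of convergence greater than $1$, then Parseval's identity reads
\begin{equation}\label{eq:parseval}
\sum_{k\ge0}f_k^2=\frac1\pi\int_0^\pi|f(e^{i\theta})|^2\,d\theta .
\end{equation}

Logarithms are natural unless a base is shown, and implied constants may depend on $\alpha$. As in~\citep{jf}, time counts operations on real numbers and memory counts stored real numbers.

\subsection{Main Result}

\begin{theorem}[Jacobsen and Fawaz {\citep[Theorem 1]{jf}}]\label{thm:matrix}
Let $\alpha>0$. There are infinite real lower-triangular Toeplitz matrices $L$ and $R$ that satisfy the following for every $N\le+\infty$.
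\begin{itemize}
\setlength\itemsep{1pt}
\item \textbf{Joint Validity}: $[L]_n[R]_n=[\mcount]_n$ for every $n\ge1$.
\item \textbf{Bounded Sensitivity}: The constant $C_N=\lim_{n\to N}\lVert[R]_n\rVert_{1\to2}$ is finite and computable.
\item \textbf{Near-Optimal Asymptotic Error}: $\lVert[L]_n\rVert_{2\to\infty}^2=O((\log n)^2(\log\log n)^{1+2\alpha})$.
\item \textbf{Computability}: Without knowing the length of the stream, an algorithm that receives $z_t$ in round $t$ can output $(Lz)_t$ in that round, with $O(t)$ memory and amortized $O(\log t)$ time.
\end{itemize}
\end{theorem}

Our proof gives slightly more: $C_N$ has a closed form, the error bound is explicit for every $n$, and the time bound holds in every round without amortization.

\begin{corollary}\label{cor:private}
For $\varepsilon,\delta,\alpha>0$, Algorithm~\ref{alg:staircase} is $(\varepsilon,\delta)$-DP and has the time and memory bounds of Theorem~\ref{thm:matrix}. Its error in round $t$ is a centered Gaussian with standard deviation $O(C_{\varepsilon,\delta}\log(t)(\log\log t)^{1/2+\alpha})$.
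\end{corollary}

Theorem~\ref{thm:matrix} is proved in Section~\ref{sec:proof}, which also shows that the algorithm outputs $S_t+(Lz)_t$. The corollary then follows by the usual argument~\citep{li}. The first $t$ outputs are $[L]_t([R]_tx+z)$, a post-processing of the Gaussian mechanism for the map $x\mapsto[R]_tx$, which has sensitivity at most $C_N$. The standard deviation in round $t$ is $C_{\varepsilon,\delta}C_N\lVert[L]_t\rVert_{2\to\infty}$, and $C_N\le C_\infty$.

\subsection{Technical Overview}

The construction starts from positive weights $a_0\ge a_1\ge\cdots$ with a finite sum. Define the \textit{heights} and \textit{drops} of the staircase by
\begin{equation}\label{eq:heights}
c_j:=\sqrt{2^{-j}a_j},\qquad p_j:=c_j-c_{j+1}\qquad(j\ge0).
\end{equation}
Set $r_0:=c_0$, and $r_k:=c_j$ whenever $j\ge1$ and $2^{j-1}\le k<2^j$. That is,
\[
(r_0,r_1,r_2,\ldots)=(c_0,\ c_1,\ c_2,c_2,\ c_3,c_3,c_3,c_3,\ c_4,\ldots).
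\]
Let $f_R(w):=\sum_k r_kw^k$. For $k\ge1$, the difference $r_k-r_{k-1}$ is $-p_j$ if $k=2^j$, and is zero if $k$ is not a power of two. Hence
\begin{equation}\label{eq:g}
g(w):=(1-w)f_R(w)=c_0-\sum_{j\ge0}p_jw^{2^j}.
\end{equation}
Since $c_0\neq0$, this series has a formal reciprocal $f_L(w):=1/g(w)=\sum_k\ell_kw^k$. Our factorization is
\[
L:=\ltt(f_L),\qquad R:=\ltt(f_R).
\]

One can think of $a_j$ as the privacy budget spent on the time scale $2^j$. For $j\ge 1$, the $j$th stair adds $a_j/2$ to the squared sensitivity. In return, the drop $p_j$ keeps $g$ away from zero at frequencies of order $2^{-j}$, so that these frequencies add only $O(1/a_j)$ to the variance. About $\log_2n$ scales matter up to time $n$, and taking $1/a_j$ of order $j(\log j)^{1+2\alpha}$ gives the theorem.

\begin{algorithm}[t]
\caption{Dyadic Staircase Method}
\label{alg:staircase}
\begin{algorithmic}
\Require $\alpha>0$, length bound $N\le+\infty$, noise multiplier $C_{\varepsilon,\delta}$
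\State Compute $c_0$ from \eqref{eq:heights} and \eqref{eq:weights}, and $C_N$ from \eqref{eq:sens}
\For{$t=1,2,\ldots$ until the stream ends}
  \State Read $x_t$ and update the running total $S_t$
  \State Draw $z_t\sim\mathcal N(0,C_{\varepsilon,\delta}^2C_N^2)$ independently
  \State $y_t\gets\big(z_t+\sum_{j\ge0:\,2^j<t}p_j\,y_{t-2^j}\big)/c_0$ \Comment{Compute each $p_j$ when first needed}
  \State Output $S_t+y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:matrix}}\label{sec:proof}

Fix $\alpha>0$ and apply the construction to the weights
\begin{equation}\label{eq:weights}
a_j:=\int_{j+2}^{j+3}\frac{dx}{x(\log x)^{1+2\alpha}}
=\frac{(\log(j+2))^{-2\alpha}-(\log(j+3))^{-2\alpha}}{2\alpha}.
\end{equation}
The integrand is positive and decreasing. So the $a_j$ are positive and decreasing, and
\begin{equation}\label{eq:recip}
1/a_j\le(j+3)(\log(j+3))^{1+2\alpha}.
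\end{equation}
Since $a_{j+1}\le a_j$, we have $c_{j+1}\le c_j/\sqrt2$. As $(1-1/\sqrt2)^2>1/12$, it follows that
\begin{equation}\label{eq:drop}
p_j\ge(1-1/\sqrt2)\,c_j\ge\sqrt{2^{-j}a_j/12}>0 .
\end{equation}

\paragraph{Joint Validity.} By \eqref{eq:g}, $f_Lf_R=f_R/g=1/(1-w)$. Thus $LR=\mcount$, and $[L]_n[R]_n=[\mcount]_n$ for all $n$.

\paragraph{Bounded Sensitivity.} We have $C_N^2=\sum_{k<N}r_k^2$. For $j\ge1$, the $j$th stair consists of $2^{j-1}$ entries equal to $c_j$, whose squares sum to $a_j/2$. The sum of the $a_j$ telescopes, so
\begin{equation}\label{eq:sens}
C_\infty^2=a_0+\frac12\sum_{j\ge1}a_j=a_0+\frac{(\log3)^{-2\alpha}}{4\alpha},
\qquad
C_N^2=a_0+\frac12\sum_{j=1}^{q}a_j-(2^q-N)c_q^2,
\end{equation}
where in the second formula $N$ is finite and $q=\lceil\log_2N\rceil$.

\paragraph{Near-Optimal Asymptotic Error.} Let $m=\lceil\log_2n\rceil$. Deleting the terms of degree at least $2^m$ from $g$ leaves the polynomial
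\begin{equation}\label{eq:gm}
g_m(w):=c_0-\sum_{j<m}p_jw^{2^j}=c_m+\sum_{j<m}p_j\big(1-w^{2^j}\big).
\end{equation}
The first $n$ coefficients of a reciprocal depend only on the first $n$ coefficients of the series being inverted. Since $n\le2^m$, the series $1/g_m$ therefore begins with $\ell_0,\ldots,\ell_{n-1}$.

For $|w|\le1$, every term on the right of \eqref{eq:gm} has nonnegative real part. So $|g_m(w)|$ is at least the real part of any one term. We use this in two ways.
\begin{enumerate}
\setlength\itemsep{1pt}
\item[(i)] On the whole closed unit disc, $|g_m|\ge c_m>0$. In particular, the rational function $1/g_m$ has no pole there, and \eqref{eq:parseval} applies to it.
\item[(ii)] If $j<m$ and $\pi2^{-j-1}\le\theta\le\pi2^{-j}$, then $\cos(2^j\theta)\le0$, so $|g_m(e^{i\theta})|\ge p_j(1-\cos(2^j\theta))\ge p_j$.
\end{enumerate}
The intervals in (ii) cover $[0,\pi]$ apart from $[0,\pi2^{-m}]$, where we use (i). By \eqref{eq:parseval}, \eqref{eq:heights} and \eqref{eq:drop},
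\begin{equation}\label{eq:error}
\lVert[L]_n\rVert_{2\to\infty}^2=\sum_{k<n}\ell_k^2
\le\frac1\pi\int_0^\pi\frac{d\theta}{|g_m(e^{i\theta})|^2}
\le\frac{2^{-m}}{c_m^2}+\sum_{j<m}\frac{2^{-j-1}}{p_j^2}
\le\frac1{a_m}+\sum_{j<m}\frac6{a_j}
\le\frac{6m+1}{a_m}.
\end{equation}
By \eqref{eq:recip}, this is at most $(6m+1)(m+3)(\log(m+3))^{1+2\alpha}=O((\log n)^2(\log\log n)^{1+2\alpha})$.

\paragraph{Computability.} The sequence $y=Lz$ satisfies $\ltt(g)\,y=z$. By \eqref{eq:g}, row $t$ of this system says that
\begin{equation}\label{eq:recurrence}
y_t=\frac1{c_0}\Big(z_t+\sum_{j\ge0:\,2^j<t}p_j\,y_{t-2^j}\Big).
\end{equation}
The sum has $\lceil\log_2t\rceil$ terms. Each round needs at most one new $p_j$, which is given in closed form by \eqref{eq:heights} and \eqref{eq:weights}. Storing these drops and the earlier values $y_1,\ldots,y_{t-1}$, we obtain $y_t$ from $z_t$ in $O(\log t)$ time and $O(t)$ memory. \qed

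\section{Implementation and Extensions}\label{sec:extensions}

This section records some further properties of the staircase. The proof above does not depend on them.

\paragraph{Online inputs.} The algorithm of~\citep{jf} draws $z_t,\ldots,z_{2t-1}$ in advance whenever $t$ is a power of two, so that it can apply an FFT. This is enough for private counting, where the mechanism generates $z$ itself. The recurrence \eqref{eq:recurrence} never looks ahead, so it also works when $z$ is supplied externally, one entry per round.

\paragraph{Avoiding transcendental operations.} In its first $n$ rounds, the recurrence evaluates only $O(\log n)$ logarithms and powers, all to obtain the heights. These evaluations need not be exact. We may assume that $\alpha$ is rational, since decreasing $\alpha$ strengthens the theorem. Replace each $c_j$ by a rational $\tilde c_j\in[0.99c_j,c_j]$, computed in time polynomial in $j$. The new drops are at least $(0.99-1/\sqrt2)c_j>c_j/4$, so \eqref{eq:error} changes only by a constant factor. The stairs beyond the $q$th add at most $(\log(q+3))^{-2\alpha}/(4\alpha)$ to $C_\infty^2$, which therefore remains computable. The extra work over $n$ rounds is polylogarithmic in $n$, so the amortized time bound holds with arithmetic operations and comparisons alone.

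\paragraph{Smoothness of the error.} One motivation for Toeplitz factorizations in~\citep{jf} is to avoid the jumps in variance caused by restarts. The steps in $R$ do not bring these jumps back. The variance in round $t$ is a fixed multiple of $V_t:=\sum_{k<t}\ell_k^2$, and its increments obey the following bound.

\begin{lemma}\label{lem:smooth}
For every $t\ge1$, we have $0\le V_{t+1}-V_t\le12a_0V_t^2/t$.
\end{lemma}

\begin{proof}
The increment is $\ell_t^2$. Differentiating $f_L=1/g$ gives $wf_L'=\big(\sum_j2^jp_jw^{2^j}\big)f_L^2$. By Cauchy--Schwarz, each coefficient of $f_L^2$ of degree less than $t$ has absolute value at most $V_t$. Comparing coefficients of $w^t$ and using $p_j\le c_j\le\sqrt{2^{-j}a_0}$, we get
\[
t|\ell_t|\le V_t\sqrt{a_0}\sum_{j\ge0:\,2^j\le t}2^{j/2}\le\frac{V_t\sqrt{a_0t}}{1-1/\sqrt2}\le V_t\sqrt{12a_0t}.\qedhere
\]
\end{proof}

The variance is thus nondecreasing, with increments at most $(\log t)^{O(1)}/t$. The coefficient asymptotics in~\citep{jf} give a bound of the same form for their factorization, with a smaller power of $\log t$.

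\paragraph{Choosing other weights.} The bound \eqref{eq:error} holds for all positive nonincreasing weights, and the sensitivity is finite whenever they are summable. For example, the telescoping weights
\[
a_j=\int_{j+3}^{j+4}\frac{dx}{x\log x\,(\log\log x)^2}
\]
give $\lVert[L]_n\rVert_{2\to\infty}^2=O((\log n)^2(\log\log n)(\log\log\log n)^2)$. This single factorization satisfies Theorem~\ref{thm:matrix} for all $\alpha>0$ at once.

\paragraph{Monotone coefficients.} The sequence $(r_k)$ is positive and nonincreasing from its first term. It therefore meets the hypothesis of Kalinin and Lampert's formula~\citep{kalininlampert} for the sensitivity when a user contributes several well-separated items. The coefficients used to prove Theorem~\ref{thm:matrix} in~\citep{jf} have this property only after an initial segment~\citep[Lemmas 3 and 6]{userlevel}.

\section{Conclusion}

All four parts of the theorem of Jacobsen and Fawaz follow from letting the coefficients of $R$ change only at powers of two. Our argument concerns a different factorization from theirs, so it does not recover the exact asymptotics of their coefficients. We have also neither optimized constants nor run experiments, and their tuned factorization may well have smaller variance at practical stream lengths.

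The recurrence \eqref{eq:recurrence} spends one multiplication on each time scale in every round. We do not know whether this much work is necessary.

\begin{question}
Does Theorem~\ref{thm:matrix} remain true if the amortized time per round is required to be $o(\log t)$?
\end{question}

\end{document}
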